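# Rethinking Adaptive Grouping: Logarithmic Regrouping Intervals Are Necessary and Sufficient for Alternating Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods can adapt a quantized language model with forward passes alone. The recent CoZO algorithm alternates ZO steps on grouped scales and zero-points, and every $K$ steps a quantile test decides whether to split or merge the groups. Its $O(T^{-1/2})$ guarantee over $T$ steps requires $K=\Omega(T)$, and the constants in its proof grow linearly with the number of groups. We prove that an interval of order $\log T$ suffices for the same regrouping rule, and we remove the linear factor. For Gaussian perturbations, smooth minibatch losses and quantile level $p\in[1/2,1)$, the critical interval has order $\log T/\log\frac1{1-p}$. Below this threshold, apart from very short windows, the rate fails on a fixed four-weight model for every choice of step sizes. The main tool is an exponential bound on the probability that many finite differences exceed their own mean, valid however the gradient magnitudes vary.

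## 1 Introduction

ZO fine-tuning replaces backpropagation by differences of loss values and needs little more memory than inference (Malladi et al., 2023). In a quantized model, one can freeze the integer codes and train the continuous parameters that decode them (Shang et al., 2025). CoZO (Anonymous, 2026; cited below as [A]) also adapts the number of these parameters during training. Every $K$ steps, it compares the mean magnitude of its recent finite differences with two quantiles, and then doubles, halves or keeps the number of groups.

Merging averages trained parameters and can undo earlier progress. Theorems 4.7 and 4.8 of [A] control this by taking $K=\Omega(T)$, so that the test runs only a bounded number of times. They state a rate of $O(\sqrt{d_{\max}/T})$, where $d_{\max}$ is the largest group count. With $n$ directions per estimate, the underlying inequality [A, Eq. (90)] has a further factor of order $1+d_{\max}/n$, which is absorbed into the $O(\cdot)$. Sharper ZO rates are known for a fixed parameterization (Section 6), but they do not account for merges. This leaves the following question:

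*How often can CoZO run its regrouping test without losing its convergence rate?*

We answer it up to absolute constants. Our contributions are:

- **A bound on regrouping.** The probability of a split is exponentially small in $K$, uniformly over losses and histories (Theorem 3.1).
- **A stronger convergence theorem.** The rate $T^{-1/2}$ holds once $K$ is a sufficiently large multiple of $\log T$, and the factor $1+d_{\max}/n$ disappears (Theorem 4.7). For smooth minibatch losses, we cover every $p\ge1/2$ and the reuse of one minibatch for both updates (Theorem 4.8).
- **Matching lower bounds.** The logarithmic interval is necessary, including its dependence on $p$ (Theorem 5.1). An analysis that ignores the form of the test cannot improve on $K=\Omega(T)$ at the step sizes of [A] (Proposition 5.2).

## 2 Preliminary

### 2.1 Model Quantization

Fix integer codes $W_q$. With $d$ groups, the trainable vector is $x=(S,Z)\in\mathbb R^d\times\mathbb R^d$, and a code $w$ in group $i$ is decoded as $S_iw+Z_i$. A *split* duplicates every entry of $S$ and $Z$. A *merge* averages adjacent pairs. The group count starts at $d_0$ and stays in $[d_{\min},d_{\max}]$, and inadmissible operations are skipped.

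We write $\mathcal L(x;\mathcal B)$ for the loss on a minibatch of size $b$ and $\mathcal L(x)$ for its expectation. As in [A], gradients are taken in the coordinates of the active grouping.

### 2.2 Zeroth-Order Optimization

**Definition 2.1** ($n$-SPSA; Spall, 1992). Draw independent directions $u_1,\dots,u_n$, either *Gaussian* (standard normal) or *spherical* (uniform on the sphere of radius $\sqrt d$). The estimate of $\nabla f(y)$ is
$$\frac1n\sum_{i=1}^n g_iu_i,\qquad g_i=\frac{f(y+\epsilon u_i)-f(y-\epsilon u_i)}{2\epsilon}.$$
The case $\epsilon=0$ means $g_i=u_i^\top\nabla f(y)$. This is the limit analyzed in [A].

**Definition 2.2** (CoZO; [A, Algorithm 1]). Iteration $t=0,\dots,T-1$ starts from $x_t=(S_t,Z_t)$ and uses step size $\eta$.

1. Take an SPSA step in $S$ on a fresh minibatch $\mathcal B_t$, reaching $(S_t^+,Z_t)$.
2. With fresh directions, take an SPSA step in $Z$ on a minibatch $\mathcal B_t'$, reaching $\tilde x_{t+1}$.
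3. Record $h_t=(|g_S|+|g_Z|)/2$, where $g_S,g_Z$ are the quotients $g_1$ of the two steps.
4. If $K$ divides $t+1$, let $\bar h$ and $Q_s$ be the mean and $s$-quantile of the last $K$ records. Merge if $\bar h>Q_p$. Otherwise, split if $\tau_0\le\bar h<Q_{1-p}$.

The resulting point is $x_{t+1}$.

The original rule has $\tau_0=0$, and we need a positive floor $\tau_0$ only when $\epsilon>0$. The pseudocode of [A] has $n=1$, so recording the first quotient is our convention for larger $n$. We allow any quantile convention satisfying
$$h_{(\lfloor sK\rfloor)}\le Q_s\le h_{(\lceil sK\rceil+1)},\tag{1}$$
where $h_{(1)}\le\dots\le h_{(K)}$ are the sorted records and indices are clipped to $[1,K]$. This includes linear interpolation.

The pseudocode of [A] uses $\mathcal B'_t=\mathcal B_t$. Its analysis treats the second stochastic gradient as unbiased at the updated scales [A, Eq. (65)], which corresponds to an independent $\mathcal B'_t$. We treat both versions. Throughout, $c$ and $C$ denote positive absolute constants.

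## 3 Methodology

### 3.1 Rethinking the Quantile Test

**Skewness.** A split requires about a fraction $p$ of the records to exceed their mean. Each record is built from absolute values of random projections, and these have nonincreasing densities. We show that no adaptive sequence of gradient magnitudes is likely to overcome this shape.

Let $\pi_K$ be the supremum, over histories, of the conditional probability that the next window of $K$ steps ends in a split.

**Theorem 3.1** (Splits are exponentially rare). *The bound*
$$\pi_K\le2K^3e^{-\omega^2K/8}\tag{2}$$
*holds in each of the following cases, with shared or independent minibatches.*

*(a) We have $\epsilon=0$ and $\omega:=p-2/3>0$. The directions are Gaussian, or spherical with $d_{\min}\ge3$.*

*(b) The directions are Gaussian, $p\ge1/2$ and $\omega:=p-0.491$. Every $\nabla\mathcal L(\cdot;\mathcal B)$ is $\ell$-Lipschitz, and*
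$$\beta:=\eta\ell\sqrt{d_{\max}}\le c_0,\qquad \tau_0\ge C_0\mu,\qquad \mu:=\epsilon\ell d_{\max},$$
*for absolute constants $c_0,C_0$.*

*Moreover, let $\epsilon=0$, $p<1$ and $K\ge1/(1-p)$. In case (a) with $p\ge0.7$, and in case (b),*
$$\pi_K\le C(1-p)^{cK}.\tag{3}$$

### 3.2 Counting Regroupings

**From splits to merges.** The merge test may fire often, but executed merges can outnumber splits by at most $J:=\log_2(d_0/d_{\min})$. The total number $R$ of executed splits and merges therefore satisfies
$$\mathbb ER\le\min\{T/K,\ J+2T\pi_K/K\}.\tag{4}$$
If $K>T$, then $R=0$. Otherwise (2) gives $\mathbb ER\le J+4T^3e^{-\omega^2K/8}$. Thus, in either case of Theorem 3.1,
$$T\ge4\ \text{ and }\ K\ge32\,\omega^{-2}\ln T\quad\Longrightarrow\quad\mathbb ER\le J+1.\tag{5}$$

## 4 Convergence

### 4.1 Assumptions

All assumptions hold uniformly over admissible groupings.

**Assumption 4.1** (Smoothness). $\mathcal L$ is $C^2$, has an $L$-Lipschitz gradient, and is bounded below by $\mathcal L^*$.

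**Assumption 4.2** (Local effective rank). Let $G_S(x),G_Z(x)$ be the largest per-example norms of the two partial gradients. Set $\nu=1$ for spherical and $\nu=2$ for Gaussian directions. For each $x=(S,Z)$ there are matrices $0\preceq H_S,H_Z\preceq LI$, each of trace at most $rL$, such that
$$\nabla_S^2\mathcal L(S',Z')\preceq H_S,\qquad\nabla_Z^2\mathcal L(S',Z')\preceq H_Z$$
whenever $\|S'-S\|\le\nu\eta dG_S(x)$ and $\|Z'-Z\|\le\nu\eta dG_Z(x)$. Here $\eta$ is the step size in use.

**Assumption 4.3** (Variance). Each minibatch partial gradient is unbiased and has mean squared error at most $\sigma^2/b$.

**Assumption 4.4** (Bounded regrouping). Whenever a split or merge is executed,
$$\mathcal L(x_{t+1})-\mathcal L(\tilde x_{t+1})\le B,\qquad\|\nabla_Z\mathcal L(x_{t+1})\|^2\le2LB.$$

**Remark 4.5.** Assumptions 4.1 and 4.2 are the smoothness and effective-rank conditions of [A], with $L=L_S+L_Z$. We use Assumption 4.2 only at $x_t$ and $(S_t^+,Z_t)$. The bound $\lambda_{\max}$ on covariance eigenvalues in [A] gives Assumption 4.3 with $\sigma^2=d_{\max}\lambda_{\max}$. Assumption 4.4 follows from the bounded-iterate condition [A, Eq. (97)]. It also follows from the per-merge and gradient bounds of [A, Appendix D.5].

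### 4.2 Convergence Result

We first state a descent lemma that avoids comparing partial gradients across blocks. We then give the rate for independent minibatches and extend it to shared ones. The proofs are in Appendix A. Write
$$\Gamma_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(x_t)\|^2,\qquad \Delta=\mathcal L(x_0)-\mathcal L^*,\qquad \gamma=10+\frac rn,$$
$$\bar\Delta=\Delta+(J+1)B,\qquad\eta_*=\sqrt{\frac{\bar\Delta b}{\gamma L\sigma^2T}}.$$

**Lemma 4.6** (Descent Lemma). *Let Assumptions 4.1–4.3 hold, with $\epsilon=0$, independent minibatches and $\eta\le1/(3\gamma L)$. Then*
$$\frac\eta{12}\,\mathbb E\Big[\|\nabla_S\mathcal L(x_t)\|^2+\|\nabla_Z\mathcal L(\tilde x_{t+1})\|^2\Big]\le\mathbb E\big[\mathcal L(x_t)-\mathcal L(\tilde x_{t+1})\big]+\frac{3\eta^2\gamma L\sigma^2}{2b}.$$

**Theorem 4.7** (Main theorem). *Under the conditions of Lemma 4.6 and Assumption 4.4, for either law of directions and all $p$ and $K$,*
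$$\Gamma_T\le\frac{13(\Delta+B\,\mathbb ER)}{\eta T}+\frac{18\eta\gamma L\sigma^2}{b}.\tag{6}$$
*In particular, let $p>2/3$, and let $d_{\min}\ge3$ if the directions are spherical. If $T\ge4$,*
$$K\ge\frac{32\ln T}{(p-2/3)^2},$$
*and $\eta=\min\{1/(3\gamma L),\eta_*\}$, then*
$$\Gamma_T\le31\sqrt{\frac{\gamma L\bar\Delta\sigma^2}{bT}}+\frac{39\gamma L\bar\Delta}{T}.\tag{7}$$

**Theorem 4.8** (Shared minibatches and all quantile levels). *Let Assumptions 4.1–4.4 hold, and let every minibatch gradient be $\ell$-Lipschitz with $\ell\ge L$. Use Gaussian directions, shared or independent minibatches, any $p\ge1/2$, any $\epsilon\ge0$, and $\tau_0\ge C_0\mu$. There is an absolute constant $c_1>0$ such that, if $\theta:=\eta\gamma L+\beta^2\le c_1$, then*
$$\Gamma_T\le C\left(\frac{\Delta+B\,\mathbb ER}{\eta T}+\frac{\theta\sigma^2}{b}+\epsilon^2\ell^2d_{\max}^3\right).\tag{8}$$
*In particular, take $T\ge4$, $K\ge32(p-0.491)^{-2}\ln T$ and*
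$$\eta=\min\Big\{\frac{c_1}{2\gamma L},\ \frac{\sqrt{c_1/2}}{\ell\sqrt{d_{\max}}},\ \eta_*\Big\}.$$
*Then*
$$\Gamma_T\le C\left(\sqrt{\frac{\gamma L\bar\Delta\sigma^2}{bT}}+\frac{\bar\Delta}{T}\Big(\gamma L+\frac{\ell^2d_{\max}}{\gamma L}\Big)+\epsilon^2\ell^2d_{\max}^3\right).\tag{9}$$

**Remark 4.9** (Comparison with [A]). Since $R\le T/K$, inequality (6) covers the regime $K=\Omega(T)$ for all $p$ and $d_{\min}$. When $L_S\asymp L_Z$, the two corresponding terms in [A, Eq. (90)] carry an extra factor $\Theta(1+d_{\max}/n)$. The Gaussian tail term of [A, Theorem 4.8] is also absent from (6). Apart from $J$, the grouping enters (7) only through the constants in the assumptions.

## 5 Lower Bounds

Take $W_q=(1,0,1,0)$, $d_0=d_{\min}=1$, $d_{\max}=2$ and $b=1$. The data are two equally likely examples $\xi=\pm1$, and the loss on decoded weights $w\in\mathbb R^4$ is
$$\sin(w_1-w_2-w_3+w_4)+\xi(w_2+w_4).\tag{10}$$
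This model satisfies all our assumptions on the loss, with $L=\ell=2$, $\sigma^2=4$ and $r=\Delta=B=1$.

**Theorem 5.1** (A logarithmic interval is necessary). *Run CoZO on (10) with Gaussian directions, $\tau_0\le1/2$, any $n$, any $\epsilon\ge0$ and any step sizes. If $1/2\le p<1$ and $4/(1-p)\le K<T/2$, then*
$$\Gamma_T\ge(1-p)^{CK}.$$

Some lower limit on $K$ is unavoidable, since the test never fires when $K=1$. For every fixed $K\ge4/(1-p)$, the theorem shows that $\Gamma_T$ need not tend to zero. Among intervals $K\ge4/(1-p)$, the rate $O(T^{-1/2})$ forces
$$K=\Omega\left(\frac{\log T}{\log\frac1{1-p}}\right).$$
Conversely, when $\epsilon=0$, (3) and (4) give $\mathbb ER\le J+C$ once $K$ exceeds an absolute multiple of this ratio. Then (8) gives (9). The threshold is therefore determined up to absolute constants.

**Proposition 5.2** (The form of the test matters). *On (10), with Gaussian directions and constant step size $\eta$, replace the test by the rule that alternately splits and merges every $K<T/2$ steps. Then*
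$$\Gamma_T\ge\min\Big\{\frac14,\ \frac1{16\eta K}\Big\}.$$
*For $\eta=O(T^{-1/2})$, this rule attains the rate $O(T^{-1/2})$ only if $K=\Omega(T)$.*

## 6 Related Work

**Quantized Zeroth-Order Fine-Tuning.** The closest work is [A], which supplies the algorithm, the assumptions and the idea of charging the loss jumps caused by regrouping. It notes that fixed $K$ would suffice if the merge displacements were summable [A, Eq. (103)], but does not establish that condition. Shang et al. (2025) train scales at a fixed granularity.

**Zeroth-Order Convergence.** The classical nonconvex rates are due to Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017). Xia & Yuan (2026) prove lower bounds with the same joint dependence on dimension and accuracy. Malladi et al. (2023) introduced the local effective-rank condition, and we use their second-moment computation and their truncation of Gaussian directions. Akiyama (2026) and Peng et al. (2026) obtain dimension-free rates under pointwise trace conditions, with exact or additively perturbed function values. Yu & Ho (2019) analyze ZO updates on randomly chosen blocks. These works keep the parameterization fixed. Effective-rank rates are thus known for a single block, and our contribution concerns alternation and data-dependent regrouping.

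**Statistical Tests and Concentration.** Pesme et al. (2020) show that another statistical trigger, Pflug's diagnostic for SGD, fails to behave as intended. Our proofs use the representation of monotone densities as mixtures of uniform laws (Khinchine, 1938), Hoeffding's lemma (Hoeffding, 1963), and the exponential supermartingale approach to self-normalized sums (de la Peña et al., 2004). Lemma A.3 localizes the standard co-coercivity argument (Nesterov, 2004).

## 7 Conclusion

CoZO keeps its $T^{-1/2}$ rate with logarithmic regrouping intervals, and this order is sharp. The reason is that the quantile test almost never splits in this regime. The guarantee concerns stationarity in the active grouping, as in [A], and does not show that the test finds a useful refinement. Our constants are too large to say anything about the experimental choice $K=125$ in [A]. We leave open whether the level $2/3$ can be lowered without smoothness of the minibatch losses.

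## References

S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

[A] Anonymous. Rethinking quantized LLM fine-tuning: An adaptive-grouping alternating zeroth-order algorithm in continuous mapping space. Submission to ICLR 2027, 2026.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

A. Khinchine. On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk*, 1938.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

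Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

S. Shang, J. Zhou, C. Lin, M. Li, and K. Zhou. Fine-tuning quantized neural networks with zeroth-order optimization. arXiv:2505.13430, 2025.

J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 1992.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

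Z. Yu and D. W. C. Ho. Zeroth-order stochastic block coordinate type methods for nonconvex optimization. arXiv:1906.05527, 2019.

## A Proofs

### A.1 Analysis of Variance

For fixed $a\in\mathbb R^d$, put $\hat a=\frac1n\sum_i(u_i^\top a)u_i$. The matrix $\mathbb E[(u^\top a)^2uu^\top]$ equals $2aa^\top+\|a\|^2I$ for Gaussian directions, and $d/(d+2)$ times this for spherical ones. Hence
$$\mathbb E\hat a=a,\qquad\mathbb E\hat a\hat a^\top\preceq\Big(1+\frac1n\Big)aa^\top+\frac{\|a\|^2}{n}I,\qquad\mathbb E\|\hat a\|^2\le(d+2)\|a\|^2.\tag{11}$$

Now take Gaussian directions and $\ell$-Lipschitz minibatch gradients. If $a$ is the minibatch partial gradient being estimated, Taylor's theorem gives $|g_i-u_i^\top a|\le\frac12\epsilon\ell\|u_i\|^2$. The estimate is therefore $\hat a+\zeta$, where
$$\mathbb E\|\zeta\|^2\le\tfrac14\epsilon^2\ell^2d(d+2)(d+4)\le4\mu^2d_{\max}.\tag{12}$$
Condition on $x_t=(S,Z)$ and on both minibatches, and put
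$$a_S=\nabla_S\mathcal L(x_t;\mathcal B_t),\qquad a_Z=\nabla_Z\mathcal L(x_t;\mathcal B'_t),\qquad a_Z^+=\nabla_Z\mathcal L(S^+,Z;\mathcal B'_t).$$
With $D=\ell\|S^+-S\|$, smoothness, (11) and (12) give
$$\|a_Z^+-a_Z\|\le D,\qquad\|D\|_{L^2}\le2\beta(\|a_S\|+\mu).\tag{13}$$

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Let $Y\ge0$ satisfy $\mathbb EY^2\le\frac74\max\{1,\mathbb EY\}^2<\infty$. Let $\phi$ be nondecreasing with values in $[0,1]$. Suppose $\mathbb E\phi(Y)\le\kappa\mathbb EY+v$, where $0<\kappa\le1$ and $v\ge0$. Then for all $\lambda>0$,*
$$\mathbb Ee^{\lambda(\phi(Y)-\kappa Y)}\le e^{\lambda v+\lambda^2}.$$

*Proof.* Put $k=\min\{\kappa,1/\mathbb EY\}$. For either value of $k$, we have $\mathbb E\phi(Y)-k\mathbb EY\le v$ and $k^2\mathbb EY^2\le7/4$. A nondecreasing and a nonincreasing function of $Y$ have nonpositive covariance, so
$$\mathbb Ee^{\lambda(\phi(Y)-\kappa Y)}\le\mathbb Ee^{\lambda\phi(Y)}\;\mathbb Ee^{-\lambda kY}.$$
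Hoeffding's lemma bounds the first factor by $\exp(\lambda\mathbb E\phi(Y)+\lambda^2/8)$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ bounds the second by $\exp(-\lambda k\mathbb EY+7\lambda^2/8)$. ∎

**Lemma A.2.** *Let $0<\kappa\le1$, $v\ge0$ and $\omega=p-\kappa-v>0$. Suppose that, given any history, the next record $h$ satisfies*
$$\mathbb E\exp\big(\lambda(\mathbf 1\{h>\tau\}-\kappa h/\tau)\big)\le e^{\lambda v+2\lambda^2}\tag{14}$$
*for all $\lambda>0$ and all positive $\tau\ge\tau_0/2$. Then (2) holds.*

*Proof.* Number the records of a window $h_1,\dots,h_K$, and suppose it ends in a split. By (1), at least $\max\{1,pK-1\}$ records exceed $\bar h$. Let $i$ be the first such index. Then $0<h_i/K\le\bar h<h_i$, so $j=\lceil Kh_i/\bar h\rceil$ lies in $\{K+1,\dots,K^2\}$. The number $\tau_{ij}=Kh_i/j$ satisfies
$$\frac{\bar h}{1+1/K}\le\tau_{ij}\le\bar h.$$
In particular, it is positive and at least $\tau_0/2$. Also, $\sum_{t>i}h_t\le(K-1)\bar h\le K\tau_{ij}$. Therefore
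$$W_{ij}:=\sum_{t=i+1}^K\Big(\mathbf 1\{h_t>\tau_{ij}\}-\frac{\kappa h_t}{\tau_{ij}}\Big)\ge(p-\kappa)K-2.\tag{15}$$

Now fix a pair $(i,j)$ and condition on the history through record $i$, which determines $\tau_{ij}$. When $\tau_{ij}$ is positive and at least $\tau_0/2$, iterating (14) gives $\mathbb Ee^{\lambda W_{ij}}\le e^{K(\lambda v+2\lambda^2)}$. By Markov's inequality with $\lambda=\omega/4$, (15) has probability at most
$$e^{-\omega^2K/8+\omega/2}\le2e^{-\omega^2K/8}.$$
A union bound over at most $K^3$ pairs finishes the proof. ∎

**Case (a).** For $a\ne0$, the variable $|u^\top a|$ has a nonincreasing density on $(0,\infty)$. For spherical directions and $\|a\|=1$, this density is proportional to $(1-s^2/d)^{(d-3)/2}$ on $(0,\sqrt d)$, which is why we need $d\ge3$. Decomposing the density into its level sets writes the law as a mixture of uniform laws on intervals $[0,\alpha]$. We allow $\alpha=0$ to cover $a=0$.

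Write $h/\tau=Y_1+Y_2$, with $Y_1=|g_S|/(2\tau)$ and $Y_2=|g_Z|/(2\tau)$. The law of $Y_1$ given the history is such a mixture. So is the law of $Y_2$ given the history and the whole $S$-step. A uniform variable on $[0,\alpha]$ has $\mathbb EY^2=\frac43(\mathbb EY)^2$, so it meets the moment condition of Lemma A.1. Define
$$V(y)=\Big(1-2\sqrt{(1-y)_+/3}\Big)_+.$$
If $Y$ is uniform on $[0,\alpha]$ and $0\le y<1$, the AM–GM inequality gives
$$\Pr(y+Y>1)-\tfrac23\mathbb EY=\Big(1-\frac{1-y}{\alpha}\Big)_+-\frac\alpha3\le V(y).$$
The bound by $V(y)$ is trivial when $y\ge1$ or $\alpha=0$. Apply Lemma A.1 with $v=V(Y_1)$ and average over $\alpha$ to get
$$\mathbb E\Big[e^{\lambda(\mathbf 1\{Y_1+Y_2>1\}-\frac23Y_2)}\,\Big|\,S\text{-step}\Big]\le e^{\lambda V(Y_1)+\lambda^2}.\tag{16}$$

The function $V$ is nondecreasing, is convex on $[0,1]$, and has $V(0)=0$ and $\int_0^1V=1/4$. For $\alpha\le1$, convexity gives $V(\alpha s)\le\alpha V(s)$ on $[0,1]$, so $\int_0^\alpha V\le\alpha^2/4$. For $\alpha\ge1$, we have $\int_0^\alpha V=\alpha-3/4\le\alpha^2/3$. Thus $\mathbb EV(Y)\le\frac23\mathbb EY$ for every $\alpha$.

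Applying Lemma A.1 with $\phi=V$ and averaging over $\alpha$ gives $\mathbb Ee^{\lambda(V(Y_1)-\frac23Y_1)}\le e^{\lambda^2}$. Together with (16), this is (14) with $\kappa=2/3$ and $v=0$.

**Case (b).** Condition on the history and both minibatches. Let $z$ be the component of the first $S$-direction along $a_S$. Let $z'$ be the component of the first $Z$-direction along $a_Z^+$. If either gradient vanishes, use a fixed unit vector instead. Both variables are standard normal, and $z'$ is independent of $(z,D)$. Put
$$h^0=\tfrac12\big(\|a_S\||z|+\|a_Z\||z'|\big),\qquad \mathbb Eh^0=\frac{\|a_S\|+\|a_Z\|}{\sqrt{2\pi}}.$$
By the Taylor bound, (13) and $\beta\le1$,
$$\|h-h^0\|_{L^2}\le\tfrac12\|D\|_{L^2}+\tfrac12\epsilon\ell\sqrt{d(d+2)}\le3\beta\,\mathbb Eh^0+2\mu.$$
Set $\delta=10^{-6}$, $c_0=\delta/3$ and $C_0=4/\delta$. For $Y=h/\tau$, $Y^0=h^0/\tau$ and $m=\mathbb EY^0$, we obtain
$$\|Y-Y^0\|_{L^2}\le\delta(1+m),\qquad m\le\frac{\mathbb EY+\delta}{1-\delta}.$$

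In polar coordinates for $(z,z')$, we have $Y^0=\rho X$, where $X\ge0$ depends only on the angle. The radius $\rho$ is independent of $X$, with $\mathbb E\rho=\sqrt{\pi/2}$ and $\Pr(\rho>s)=e^{-s^2/2}\le e^{-1/2}/s$. Consequently,
$$\Pr(Y^0>s)\le\sqrt{\frac2{\pi e}}\,\frac ms\le0.484\,\frac ms.$$
Markov's inequality for $|Y-Y^0|$ now gives
$$\Pr(Y>1)\le\Pr(Y^0>0.99)+100\delta(1+m)\le0.49\,\mathbb EY+0.001.$$
Also,
$$\|Y\|_{L^2}\le\sqrt{\pi/2}\,m+\delta(1+m)\le1.26\max\{1,\mathbb EY\}.$$
Apply Lemma A.1 and average over the minibatches. This gives (14) with $\kappa=0.49$ and $v=0.001$.

**Proof of (3).** Put $q=1-p$. In the stated cases $\omega\ge0.009$, so (2) implies (3) when $q\ge240^{-4}$. Assume $q<240^{-4}$.

On a split, $\bar h>0$ and at most $qK+1\le2qK$ records are at most $\bar h$. Hence
$$\sum_t(h_t-\bar h)_+=\sum_t(\bar h-h_t)_+\le2qK\bar h,$$
and at most $K/4$ records exceed $(1+8q)\bar h$. So some set $I$ of $\lceil K/2\rceil$ indices has all its records in $(\bar h,(1+8q)\bar h]$. Put $s=h_{\min I}/(1+8q)>0$ and $\delta'=24q$. All records indexed by $I$ lie in $[s,(1+\delta')s]$.

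Since $\epsilon=0$, each record is a sum $y_1+y_2$ of two successive mixtures of uniform variables, as in case (a). Such a mixture gives mass at most $(s_2-s_1)/s_2$ to any interval $[s_1,s_2]\subset(0,\infty)$. A record can fall in $[s,(1+\delta')s]$ in two ways:

- We have $y_1\in[(1-\sqrt{\delta'})s,(1+\delta')s]$. This has probability at most $2\sqrt{\delta'}$.
- We have $y_1<(1-\sqrt{\delta'})s$ and $y_2\in[s-y_1,s-y_1+\delta's]$. This has probability at most $\sqrt{\delta'}$.

For fixed $I$, each index after $\min I$ therefore succeeds with conditional probability at most $3\sqrt{\delta'}\le15\sqrt q$. There are at least $K/4$ such indices. A union bound over $I$ gives
$$\pi_K\le2^K(15\sqrt q)^{K/4}=(240\sqrt q)^{K/4}\le q^{K/16}.\qquad∎$$

### A.3 Proofs of Lemma 4.6 and Theorem 4.7

Gradients grow at most linearly and have bounded variance. By induction the iterates have finite second moments, so all expectations below are finite.

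**Lemma A.3.** *Let $f$ be $C^2$ on $\mathbb R^d$ with $L$-Lipschitz gradient, and fix $y,a\in\mathbb R^d$. Suppose $\nabla^2f\preceq H$ within distance $\nu\eta d\|a\|$ of $y$, where $0\preceq H\preceq LI$ and $\operatorname{tr}H\le rL$. If $\eta L\le1$ and $w=-\eta\hat a$, then*
$$\mathbb Ef(y+w)\le f(y)-\eta\langle\nabla f(y),a\rangle+\tfrac12\eta^2\gamma L\|a\|^2\tag{17}$$
*and*
$$\begin{aligned}\mathbb E\Big[f(y+w)+\frac\eta{12}\|\nabla f(y+w)\|^2\Big]\le{}&f(y)-\eta\langle\nabla f(y),a\rangle\\&+\frac\eta4\|\nabla f(y)\|^2+\frac34\eta^2\gamma L\|a\|^2.\end{aligned}\tag{18}$$

*Proof.* Put $U=\sum_i\|u_i\|^2$ and $N=nd$. Let $M=H$ if $U\le\nu N$, and $M=LI$ otherwise. Since $\|w\|\le\eta U\|a\|/n$, we always have $\nabla^2f\preceq M$ within distance $\|w\|$ of $y$.

For spherical directions, $U=N$. For Gaussian directions, $\|\hat a\|^2/U^2$ depends only on the direction of $(u_1,\dots,u_n)\in\mathbb R^N$, so it is independent of $U$. Weighting the $\chi^2_N$ law by $U^2$ gives the $\chi^2_{N+4}$ law. Using (11) and $\mathbb E(\chi^2_{N+4}-N)^2=2N+24$,
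$$\begin{aligned}\mathbb E\big[\|\hat a\|^2\mathbf 1\{U>2N\}\big]&=\mathbb E\|\hat a\|^2\,\Pr(\chi^2_{N+4}>2N)\\&\le(N+2)\min\Big\{1,\frac{2N+24}{N^2}\Big\}\|a\|^2\le8\|a\|^2.\end{aligned}$$
The last step uses the first entry of the minimum for $N\le6$ and the second for $N>6$. By (11), $\mathbb E\hat a^\top H\hat a\le(2+r/n)L\|a\|^2$. For both laws, therefore,
$$\mathbb E\,w^\top Mw\le\eta^2\gamma L\|a\|^2.\tag{19}$$

Fix the directions and define
$$\psi(v)=f(y)+\langle\nabla f(y),v\rangle+\tfrac12v^\top Mv-f(y+v).$$
On the ball $\|v\|\le\|w\|$, we have $0\preceq\nabla^2\psi\preceq2LI$. Since $\psi$ and $\nabla\psi$ vanish at $0$, it follows that $\psi\ge0$ there. Taking expectations in $\psi(w)\ge0$ proves (17).

Next, $\nabla\psi(w)=\Lambda w$, where $\Lambda=\int_0^1\nabla^2\psi(sw)\,ds$ satisfies $0\preceq\Lambda\preceq2LI$. So the point $w'=w-\nabla\psi(w)/(2L)$ lies in the same ball, and
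$$0\le\psi(w')\le\psi(w)-\frac{\|\nabla\psi(w)\|^2}{4L}.$$
From $\nabla f(y+w)=\nabla f(y)+Mw-\nabla\psi(w)$, we deduce
$$\|\nabla f(y+w)\|^2\le3\|\nabla f(y)\|^2+3L\,w^\top Mw+12L\psi(w).$$
Multiply by $\eta/12$, add $f(y+w)$, and use the definition of $\psi$ and $\eta L\le1$. The result is at most
$$f(y)+\langle\nabla f(y),w\rangle+\tfrac\eta4\|\nabla f(y)\|^2+\tfrac34w^\top Mw-(1-\eta L)\psi(w).$$
Dropping the last term and applying (19) proves (18). ∎

*Proof of Lemma 4.6.* Apply (18) to either block, with $f$ the loss as a function of that block and $a$ its minibatch gradient. Assumption 4.2 supplies $H$, because $\|a\|$ is at most the largest per-example gradient norm. Average over the fresh minibatch, using $\mathbb E\|a\|^2\le\|\nabla f(y)\|^2+\sigma^2/b$ and $\eta\gamma L\le1/3$:
$$\frac\eta2\|\nabla f(y)\|^2+\frac\eta{12}\mathbb E\|\nabla f(y+w)\|^2\le f(y)-\mathbb Ef(y+w)+\frac{3\eta^2\gamma L\sigma^2}{4b}.$$
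Keep the first term on the left for the $S$-step and the second for the $Z$-step. Adding the two inequalities proves the lemma. ∎

*Proof of Theorem 4.7.* We have $x_{t+1}=\tilde x_{t+1}$ except at the $R$ regroupings. Smoothness and the lower bound on $\mathcal L$ give $\|\nabla\mathcal L(x_0)\|^2\le2L\Delta$. By Assumption 4.4, on every trajectory,
$$\sum_{t<T}\big(\mathcal L(x_t)-\mathcal L(\tilde x_{t+1})\big)\le\Delta+BR\tag{20}$$
and
$$\sum_{t<T}\|\nabla_Z\mathcal L(x_t)\|^2\le2L(\Delta+BR)+\sum_{t<T}\|\nabla_Z\mathcal L(\tilde x_{t+1})\|^2.$$
Summing Lemma 4.6 therefore gives
$$T\,\Gamma_T\le\Big(\frac{12}\eta+2L\Big)(\Delta+B\,\mathbb ER)+\frac{18T\eta\gamma L\sigma^2}{b}.$$
Since $2L\le1/\eta$, this proves (6). For (7), use Theorem 3.1(a) and (5), together with $\eta\le\eta_*$ and $1/\eta\le3\gamma L+1/\eta_*$. ∎

### A.4 Proof of Theorem 4.8

Take $c_1\le c_0^2$, so that $\theta\le1$ and Theorem 3.1(b) applies.

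We first add the finite-difference error to (17). For $f,y,a$ as in Lemma A.3 and any $\zeta$ satisfying (12), smoothness and Young's inequality give
$$\begin{aligned}f(y-\eta\hat a-\eta\zeta)-f(y-\eta\hat a)&\le\eta\big(\|\nabla f(y)\|+L\eta\|\hat a\|\big)\|\zeta\|+\tfrac12L\eta^2\|\zeta\|^2\\&\le\tfrac\eta8\|\nabla f(y)\|^2+\tfrac12L^2\eta^3\|\hat a\|^2+3\eta\|\zeta\|^2.\end{aligned}$$
By (11), (12) and (17),
$$\begin{aligned}\mathbb Ef(y-\eta\hat a-\eta\zeta)\le{}&f(y)-\eta\langle\nabla f(y),a\rangle+\tfrac\eta8\|\nabla f(y)\|^2\\&+2\eta\theta\|a\|^2+12\eta\mu^2d_{\max}.\end{aligned}\tag{21}$$
This inequality requires no relation between $a$ and $\nabla f(y)$.

Condition on $x_t=(S,Z)$ and both minibatches, and use the notation of Appendix A.1. Put
$$P_S=\nabla_S\mathcal L(x_t),\qquad P_Z=\nabla_Z\mathcal L(x_t),\qquad P_Z^+=\nabla_Z\mathcal L(S^+,Z),$$
$$\bar Z=Z-\eta a_Z,\qquad\Xi=\theta(\|a_S\|^2+\|a_Z\|^2)+\mu^2d_{\max}.$$
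Then $\|P_Z^+-P_Z\|\le D$, and $\mathbb ED^2\le8\Xi$ by (13). The point $\bar Z$ does not depend on the directions.

**The $Z$-step.** Given $S^+$, apply (21) with $f=\mathcal L(S^+,\cdot)$ and $a=a_Z^+$. Bound the resulting terms by
$$-\langle P_Z^+,a_Z^+\rangle\le-\langle P_Z^+,a_Z\rangle+\tfrac18\|P_Z^+\|^2+2D^2,$$
$$\mathcal L(S^+,Z)-\eta\langle P_Z^+,a_Z\rangle\le\mathcal L(S^+,\bar Z)+\tfrac12L\eta^2\|a_Z\|^2,$$
$$\|P_Z^+\|^2\le2\|P_Z\|^2+2D^2,\qquad\|a_Z^+\|^2\le2\|a_Z\|^2+2D^2.$$
Averaging over $S^+$ gives
$$\mathbb E\mathcal L(\tilde x_{t+1})\le\mathbb E\mathcal L(S^+,\bar Z)+\tfrac\eta2\|P_Z\|^2+C\eta\Xi.\tag{22}$$

**The $S$-step.** Since $\|\bar Z-Z\|\le\eta G_Z(x_t)$, Assumption 4.2 lets us apply (21) with $f=\mathcal L(\cdot,\bar Z)$ and $a=a_S$. Here $\|\nabla f(S)-P_S\|\le L\eta\|a_Z\|\le\theta\|a_Z\|$. Hence
$$\mathbb E\mathcal L(S^+,\bar Z)\le\mathcal L(S,\bar Z)-\eta\langle P_S,a_S\rangle+\tfrac\eta4\|P_S\|^2+C\eta\Xi.\tag{23}$$
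Smoothness also gives
$$\mathcal L(S,\bar Z)\le\mathcal L(x_t)-\eta\langle P_Z,a_Z\rangle+\eta\Xi.\tag{24}$$

**Combining the steps.** Both $a_S$ and $a_Z$ are evaluated at $x_t$, so they are unbiased even when the minibatch is shared. Add (22)–(24) and average over the minibatches:
$$\mathbb E[\mathcal L(\tilde x_{t+1})\mid x_t]\le\mathcal L(x_t)-\eta\big(\tfrac12-C\theta\big)\|\nabla\mathcal L(x_t)\|^2+C\eta\Big(\frac{\theta\sigma^2}{b}+\mu^2d_{\max}\Big).$$
Choose $c_1$ small enough that $Cc_1\le1/4$. Summing over $t$ and using (20) proves (8).

The step size specified for (9) satisfies $\theta\le c_1$, and (5) gives $\Delta+B\,\mathbb ER\le\bar\Delta$. Finally,
$$\frac1\eta\le\frac1{\eta_*}+C\big(\gamma L+\ell\sqrt{d_{\max}}\big),\qquad\frac{\beta^2\sigma^2}{b}\le\frac{\bar\Delta\ell^2d_{\max}}{\gamma LT},$$
and $2\ell\sqrt{d_{\max}}\le\gamma L+\ell^2d_{\max}/(\gamma L)$. Substituting these bounds and $\eta\le\eta_*$ into (8) proves (9). ∎

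### A.5 Proofs of the Lower Bounds

The loss (10) equals $2\xi Z$ with one group, and $\sin(S_1-S_2)+\xi(Z_1+Z_2)$ with two groups. In the second case, take $H_S=vv^\top$ with $v=(1,-1)^\top$. All other Hessian bounds can be zero. The population loss lies in $[-1,1]$, does not depend on $Z$, and vanishes after any regrouping. This verifies the constants stated in Section 5. Immediately after a split, $S_1=S_2$ and $\|\nabla\mathcal L\|^2=2$.

Divide time into consecutive pairs of windows. Since $T>2K$, at least $\lfloor(T-1)/(2K)\rfloor\ge T/(4K)$ pairs end at an iterate with index at most $T-1$.

*Proof of Theorem 5.1.* Put $q=1-p$ and $k=\lfloor qK\rfloor-1$, so that $qK/2\le k\le K/2$.

With one group, the records are independent absolute values of standard normal variables. Consider the event that the first $k$ records lie in $[0,1/2]$ and the rest lie in $[1,1+q/4]$. It has probability at least $(cq)^K$. On this event,
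$$\frac12\le\bar h\le1-\frac k{2K}+\frac q4\Big(1-\frac kK\Big)<1.$$
By (1), both quantiles are at least $h_{(k+1)}\ge1$. The window therefore ends in a split.

With two groups, the sine is $1$-Lipschitz and the loss is linear in $Z$. For every $\epsilon\ge0$, this gives
$$\frac{|z_t'|}{\sqrt2}\le h_t\le\frac{|z_t|+|z_t'|}{\sqrt2}.$$
Here $z_t$ is the component of the first $S$-direction along $(1,-1)/\sqrt2$, and $z_t'$ is that of the first $Z$-direction along $(1,1)/\sqrt2$. These are independent standard normal variables.

Consider the event that $|z_t'|\ge1$ in the first $k$ steps and $|z_t|,|z_t'|<q/4$ in the rest. It has probability at least $(cq)^{2K}$. Since $\lceil pK\rceil+1=K-k$, on this event
$$Q_p\le h_{(K-k)}<\frac q{2\sqrt2}\le\bar h.$$
The window therefore ends in a merge.

From any state, a pair of windows thus contains a split with probability at least $(cq)^{3K}$. Each split contributes $2$ to the sum of squared gradient norms. As $q\le1/2$,
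$$\Gamma_T\ge\frac{(cq)^{3K}}{2K}\ge q^{CK}.\qquad∎$$

*Proof of Proposition 5.2.* Put $y=S_1-S_2$, which is zero after a split. One step changes $y$ by at most $\frac\eta n\sum_i(u_{i,1}-u_{i,2})^2$ in absolute value, and this quantity has mean $2\eta$. So $\mathbb E|y|\le2\eta j$ after $j$ steps.

Since $\|\nabla\mathcal L\|^2=2\cos^2y\ge2(1-|y|)$, the expected squared gradient norm is at least $1$ whenever $0\le j<K$ and $j\le1/(4\eta)$. Each pair of windows therefore contributes at least $\min\{K,1/(4\eta)\}$ to $T\,\Gamma_T$. There are at least $T/(4K)$ pairs, which proves the claim. ∎
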